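# Bulk and Outliers of the Hessian in the Wide Erf Tree-Committee Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annesi, Straziota and Malatesta used replicas to predict the Hessian spectrum at typical minimizers of a teacher-student tree committee machine. We prove stronger statements for this model, with Gaussian inputs, erf activation, square loss, ±1 second-layer weights, and the dimension sent to infinity before the width. First, one spectral law holds simultaneously at all stationary points with bounded norm and bounded fourth moment of the residuals, whether or not replica symmetry is broken. A point enters this law only through its training loss and the norms of its hidden units. Secondly, for global minimizers in the replica symmetric phase, we compute the spectrum along the student and teacher directions. This yields an equation for outliers that the replica calculation misses. We characterize that phase exactly and show that, contrary to the prediction, it does not cover all of regression. Finally, we relate flatness to test error on a fixed dataset.

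## 1. Introduction

What can the curvature of a training loss tell us about the test error? Flat minima have long been expected to generalize better [2], although reparametrization arguments show that this needs qualification [3]. Solvable models allow both quantities to be computed. Annesi, Straziota and Malatesta [1] did so for the tree committee machine. They derived a cubic equation for the Stieltjes transform of the Hessian at a typical minimizer, and compared the spectrum with the test error as the sample size varies.

Their derivation is heuristic. It assumes that all hidden units have the same overlaps, and its coefficients depend on the choice of a replica symmetric (RS) or symmetry-broken ansatz. They leave two questions open: the origin of $K$ eigenvalues that detach from the bulk in simulations, and the comparison of different solutions on one dataset.

The closest rigorous work on the bulk is by Asgari, Montanari and Saeed [4]. At fixed width, they express it through the full empirical law of the preactivations, and they identify that law for convex losses. Montanari and Saeed [5] identify it for non-convex single-index losses with enough samples. Outliers have been studied at prescribed parameter values [6], along gradient descent [7], and through Kac–Rice counts [8].

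For the value of the minimum, Vilucchio et al. [9] prove the RS formula for generalized linear models under a replicon condition, by combining Gordon's inequality with approximate message passing. We follow their strategy for the corresponding half of Proposition 1. Montanari and Zhou [10] study symmetry breaking through a conjectured Parisi formula, and Stojnic [11] applies Gaussian comparison to the capacity of tree committee machines.

**Contributions.** Our main results concern the Hessian. Theorem 2 proves a bulk law for all stationary points with bounded norm and bounded fourth moment of the residuals, in every phase. The minimization problem need not be solved to apply it, and the cubic of [1] is its equal-norm case. Theorem 3 determines the spectrum in the $2K$ signal directions at global minimizers in the RS phase. When the RS solution is unique and has identical units, it locates groups of at least $K-o(K)$ outliers and gives their overlap with the teacher.

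Along the way we find a necessary and sufficient condition for the RS phase (Proposition 1). It fails in regression just below the interpolation threshold when the regularization is weak enough. Theorem 5 collects the consequences for flatness on a fixed dataset. The proofs are in the appendices.

## 2. The Model

The network has $K$ hidden units with disjoint inputs of dimension $d=N/K$, and there are $P=\alpha N$ samples. The inputs of unit $l$ form a matrix $X_l\in\mathbb R^{P\times d}$ of independent standard Gaussians. The activation is $\varphi=\operatorname{erf}$. Since it is odd, second-layer weights $\pm1$ can be absorbed into the inputs. Thus

$$u_l=\frac{X_lw_l}{\sqrt d},\qquad \hat y(w)=\frac1{\sqrt K}\sum_l\varphi(u_l),\qquad y=f_\star(\hat y(w^\star)),\qquad e=\hat y(w)-y. \tag{1}$$

The teacher $w^\star$ is standard Gaussian. The function $f_\star$ is the identity in regression and the sign in classification. The loss is

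$$\mathcal L(w)=\frac{|e|^2}{2\alpha}+\frac\lambda2|w|^2. \tag{2}$$

We write $H=\nabla^2\mathcal L-\lambda I$ for the Hessian of the data term, $\rho_H$ for its empirical spectral distribution, and $\bar z=\operatorname{Tr}H/N$. Sample averages are written $\langle\cdot\rangle$, and $\sigma_w^2=\langle e^2\rangle$ is the training mean squared error.

Let $\tau_l=w_l^\star/|w_l^\star|$ and decompose

$$w_l=\sqrt d\,(r_l\tau_l+p_ln_l),\qquad n_l\perp\tau_l,\quad |n_l|=1,\quad p_l\ge0,\quad Q_l=r_l^2+p_l^2.$$

The *profile* $\nu_w$ is the empirical law of the pairs $(r_l,p_l)$. Averages under a profile $\nu$ are written $\nu[\cdot]$.

Let $T,Z$ be independent standard Gaussians. Put $U=rT+pZ$, $Q=r^2+p^2$ and $\theta=1/(1+4Q)$. We need

$$\Phi=\mathbb E\varphi(U)^2=\frac2\pi\arcsin\frac{2Q}{1+2Q},\qquad \Delta=\mathbb E\varphi'(U)^2=\frac4\pi\sqrt\theta,\qquad \Xi=\mathbb E\varphi''(U)^2=(1-\theta)\Delta, \tag{3}$$

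as well as $\mathbb E\varphi(U)\varphi(T)=\frac2\pi\arcsin\big(2r/\sqrt{3+6Q}\big)$. Set $\Phi_\star=\Phi|_{Q=1}$. By the central limit theorem, the test mean squared error at large $K$ is

$$g=\nu[g_0],\qquad g_0(r,p)=a_0+\mathbb E\big(\varphi(U)-a\varphi(T)\big)^2. \tag{4}$$

Here $(a,a_0)=(1,0)$ in regression and $(a,a_0)=\big(\sqrt{2/(\pi\Phi_\star)},\,1-2/\pi\big)$ in classification.

A statement with a tolerance $\varepsilon$ holds *typically* if, for every $\varepsilon>0$, the $\lim_{K\to\infty}\liminf_{N\to\infty}$ of its probability is one.

## 3. The ERM Estimator

In this section $\lambda>0$. For a profile with finite second moment, define

$$\kappa=\nu[p\sqrt\Delta],\qquad \sigma(\nu)=\sqrt g-\frac\kappa{\sqrt\alpha},\qquad F(\nu)=\frac12\sigma(\nu)_+^2+\frac\lambda2\nu[Q],\qquad F_*=\min_\nu F. \tag{5}$$

On point masses, $F$ is the zero-temperature RS free energy of [1] after eliminating their parameter $\delta q$. General profiles allow the units to differ. The *RS phase* is the set of $(\alpha,\lambda)$ for which typically $|\min\mathcal L/N-F_*|\le\varepsilon$.

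Given $\nu$ with $\sigma=\sigma(\nu)>0$, define three functions of $(r,p)$:

$$V=\frac{\sigma}{2\sqrt g}\,g_0-\frac{\sigma}{\sqrt\alpha}\,p\sqrt\Delta+\frac\lambda2Q,\qquad \chi=\frac{\sqrt\alpha\,p}{\sigma\sqrt\Delta},\qquad \gamma=\frac{p^2\Xi}{\Delta}. \tag{6}$$

We call $\nu$ *stable* if it satisfies the replicon condition

$$\gamma<1\quad\nu\text{-a.s.},\qquad \nu\!\left[\frac{p^2\Delta}{1-\gamma}\right]\le g. \tag{7}$$

**Proposition 1.** *Let $\lambda>0$. Typically $\min\mathcal L/N\ge F_*-\varepsilon$. Moreover:*

*(a) The pair $(\alpha,\lambda)$ is in the RS phase if and only if $F$ has a stable minimizer. In that case, typically, each global minimizer $w$ satisfies $W_2(\nu_w,\nu)\le\varepsilon$ and $|\sigma_w-\sigma(\nu)|\le\varepsilon$ for some stable minimizer $\nu$.*

*(b) For both tasks, the RS phase contains the region $\lambda\sqrt\alpha\ge4/\pi$.*

*(c) In classification with $\alpha>1$, the pair is outside the RS phase for all sufficiently small $\lambda$. There is $\alpha_0<1$ such that the same holds in regression for each $\alpha\in(\alpha_0,1)$.*

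Part (c) corrects the finding in [1] that regression is always RS. It does not depend on our allowing unequal units: the proof also rules out the minimizer of $F$ among point masses.

## 4. Hessian Spectrum at Stationary Points

### 4.1 The bulk

For any profile $\nu$ and any number $\sigma\ge0$, consider

$$\frac1{m(Q,z)}=-z+2\lambda Q+\frac{\Delta}{1+b(z)}-\frac{\sigma^2\Xi}{\alpha}\,m(Q,z),\qquad b(z)=\frac{\nu[\Delta m]}{\alpha}. \tag{8}$$

There is a unique solution for which each $m(Q,\cdot)$ is the Stieltjes transform $\int(x-z)^{-1}\rho_Q(dx)$ of a probability measure. Put $\rho_{\nu,\sigma}=\nu[\rho_Q]$.

**Theorem 2.** *Let $\alpha>0$, $\lambda\ge0$ and $C_0<\infty$. For each $\varepsilon>0$ there is $\delta>0$ such that, typically, all $w$ with*

$$|w|^2\le C_0N,\qquad\langle e^4\rangle\le C_0,\qquad \sum_l|w_l\cdot\nabla_l\mathcal L|\le\delta N \tag{9}$$

*simultaneously satisfy*

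$$d_{\text{Lévy}}\big(\rho_H,\rho_{\nu_w,\sigma_w}\big)\le\varepsilon,\qquad \big|\bar z-\nu_w[\Delta+2\lambda Q]\big|\le\varepsilon. \tag{10}$$

*If $\lambda>0$, all global minimizers satisfy (9) with probability at least $1-C/C_0$, where $C$ is independent of $K$ and $N$.*

The last condition in (9) is automatic at a stationary point, so local minima and saddles are covered. The labels and the teacher overlaps do not appear in (8).

When all units have squared norm $Q$, equation (8) is the cubic of [1], with its coefficients in the closed form $A_1=-2\lambda Q$ and $A_2=\sigma^2\Xi/2$. The spectrum is then the free convolution of a Marchenko–Pastur law of mean $\Delta$ and a semicircle of mean $2\lambda Q$ and variance $\sigma^2\Xi/\alpha$.

### 4.2 The outliers

Let $O$ be the $N\times2K$ matrix with columns $\tau_1,n_1,\dots,\tau_K,n_K$. For $k=1,2$, let $J_k$ be the $2\times2$ matrix with eigenvalue $k\theta$ along $(r,p)$ and eigenvalue $1$ in the orthogonal direction. Given a minimizer $\nu$ of $F$, set $\sigma=\sigma(\nu)$ and

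$$S(z)=\nabla^2V-\lambda I+\Delta\Big(\frac1{1+b(z)}-\frac\sigma{\sqrt g}\Big)J_1-\frac{\sigma^2\Xi}{\alpha}\big(m(Q,z)-\chi\big)J_2. \tag{11}$$

Here $\nabla^2$ acts on $(r,p)$ with $\sigma$ and $g$ fixed. Since $\operatorname{Im}S\preceq0$ in the upper half-plane, $(S(z)-z)^{-1}$ is the Stieltjes transform of a matrix-valued probability measure $\Omega_{r,p}$.

**Theorem 3.** *Let $(\alpha,\lambda)$ be in the RS phase, and let $f$ be continuous and vanish at infinity. Typically, for each global minimizer, the profile $\nu$ in Proposition 1(a) can be chosen so that*

$$\frac1K\Big\|O^{\mathsf T}f(H)\,O-\bigoplus_{l=1}^K\int f\,d\Omega_{r_l,p_l}\Big\|_F^2\le\varepsilon.$$

**Corollary 4.** *(a) Suppose that $F$ has exactly one stable minimizer and that it is a point mass at $(r,p)$. Let $z_0\notin\operatorname{supp}\rho_{\nu,\sigma}$ solve*

$$\det\big(S(z_0)-z_0\big)=0. \tag{12}$$

*For small $\varepsilon$, typically, the Hessian at every global minimizer has at least $(1-\varepsilon)K$ eigenvalues within $\varepsilon$ of $z_0$. The total squared overlap of their eigenvectors with $\tau_1,\dots,\tau_K$ is $K\,\Omega_{r,p}(\{z_0\})_{11}$, up to $\varepsilon K$.*

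*(b) For fixed $\lambda>0$ and large $\alpha$, these hypotheses hold and such a root exists. It lies to the left of the bulk if $\lambda$ is small, and to the right if $\lambda$ is large. Its weight $\Omega_{r,p}(\{z_0\})_{11}$ tends to one as $\alpha\to\infty$.*

This accounts for the teacher-aligned eigenvalues observed in [1]. A unit is insensitive to inputs that saturate it, so its Gauss–Newton curvature along its own weight vector is reduced by the factor $\theta$. Each unit thereby contributes a spike in the sense of [16]. Under strong regularization the residual term dominates and the spikes move to the right. In that regime the right edge of the bulk underestimates the sharpness.

## 5. Flatness on a fixed dataset

**Theorem 5.** *The following hold typically. In (a) and (b), $w$ is any point covered by Theorem 2, with $\delta$ small enough.*

*(a) For both tasks, $\sqrt{g(\nu_w)}\le\sigma_w+\sqrt{\bar z\,\nu_w[p^2]/\alpha}+\varepsilon$.*

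*(b) In regression, $\sqrt{g(\nu_w)}\ge\big(1-\frac4\pi\arctan\frac{\pi\bar z}4\big)_+^{1/2}-\sqrt{\Phi_\star}-\varepsilon$.*

*(c) In the RS phase, the profile $\nu$ in Proposition 1(a) can be chosen so that $\rho_{\nu,\sigma}$ is supported in $[-\lambda,\infty)$ and*

$$g=\sigma^2\big(1+b(-\lambda)\big)^2. \tag{13}$$

*(d) Consider regression with $\lambda=0$ and $\alpha\le1/3$, and fix $g^\circ\in(0,2\Phi_\star]$. There is a $w$ with $\sigma_w\le\varepsilon$, with test mean squared error within $\varepsilon$ of $g^\circ$, and with $\rho_H$ within Lévy distance $\varepsilon$ of the spectral distribution at the teacher.*

By (a), flatness controls the test error once it is multiplied by a weight norm, as in the optimistic rates of [17]. Taken alone it can point the wrong way. The main term in (b) is positive exactly when $\bar z$ is below the teacher's value $4/(\pi\sqrt5)$, and it grows as the point gets flatter. By (d), the whole bulk spectrum can be uninformative among near-interpolators.

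For RS global minimizers, however, (13) is an exact relation, of the same form as generalized cross-validation [18]. With equal norms,

$$b(-\lambda)=\frac\Delta\alpha\int\frac{\rho_{\nu,\sigma}(dx)}{x+\lambda}.$$

The ratio of test error to training error is therefore set by the mean inverse curvature.

## 6. Discussion and limitations

The mean curvature in (10) is a function of the weight norms alone. Its correlations with the test error reported in [1] thus record how those norms move with $\alpha$.

Our results are asymptotic and use the identity $\varphi''(u)=-2u\varphi'(u)$, which is specific to erf. Theorem 2 gives weak convergence and does not control extreme eigenvalues. Corollary 4 bounds the number of outliers only from below. The thresholds in Proposition 1(c) are not explicit. Outside the RS phase we do not determine the order parameters or the outliers, and we do not prove the marginality predicted in [1].

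## AI Disclosure

This manuscript, including its proofs, was produced by an AI system. No numerical experiments were run.

## References

[1] B. L. Annesi, D. Straziota, E. M. Malatesta, *A flatness-generalization relation in the teacher-student tree-committee machine*, arXiv:2609.31101.

[2] S. Hochreiter, J. Schmidhuber, *Flat minima*, Neural Comput. 9 (1997).

[3] L. Dinh, R. Pascanu, S. Bengio, Y. Bengio, *Sharp minima can generalize for deep nets*, ICML (2017).

[4] K. Asgari, A. Montanari, B. Saeed, *Local minima of the empirical risk in high dimension*, arXiv:2502.01953.

[5] A. Montanari, B. Saeed, *Topological trivialization in non-convex empirical risk minimization*, arXiv:2602.14969.

[6] G. Ben Arous, R. Gheissari, J. Huang, A. Jagannath, *Local geometry of high-dimensional mixture models*, arXiv:2502.15655.

[7] A. Montanari, Z. Wang, *Phase transitions for feature learning in neural networks*, arXiv:2602.01434.

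[8] A. Maillard, T. Bonnaire, G. Biroli, *Topological exploration of high-dimensional empirical risk landscapes*, arXiv:2602.17779.

[9] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, F. Krzakala, *Asymptotics of non-convex generalized linear models in high-dimensions*, arXiv:2502.20003.

[10] A. Montanari, K. Zhou, *Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model*, arXiv:2606.28573.

[11] M. Stojnic, *Fixed width treelike neural networks capacity analysis*, arXiv:2402.05696.

[12] A. Montanari, K. Zhou, *Overparametrized linear dimensionality reductions*, arXiv:2206.06526.

[13] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math. 50 (1985).

[14] C. Gerbelot, R. Berthier, *Graph-based approximate message passing iterations*, Inf. Inference 12 (2023).

[15] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Commun. Math. Phys. 325 (2014).

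[16] J. Baik, G. Ben Arous, S. Péché, *Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices*, Ann. Probab. 33 (2005).

[17] L. Zhou, F. Koehler, D. Sutherland, N. Srebro, *Optimistic rates*, arXiv:2112.04470.

[18] G. Golub, M. Heath, G. Wahba, *Generalized cross-validation as a method for choosing a good ridge parameter*, Technometrics 21 (1979).

[19] T. Plefka, *Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model*, J. Phys. A 15 (1982).

---

# Supplemental Information

We condition on the teacher and use $|w_l^\star|^2/d\to1$. Constants $C,c$ do not depend on $K$, $N$ or $\delta$, while $C_K,c_K$ may depend on $K$. The symbol $o_N(1)$ refers to $N\to\infty$ at fixed $K$. The symbol $o(1)$ refers to $N\to\infty$, then $K\to\infty$, then $\delta\to0$, uniformly in the points considered. We write $\operatorname{Av}_l=K^{-1}\sum_l$, and "most $l$" means all but $o(K)$ units.

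With high probability $\|X_l\|\le C\sqrt P$ for all $l$. On this event $\nabla\mathcal L$ and $H$ are $C_K$-Lipschitz in $w$.

## A. A uniform Gaussian coupling

Put $\xi_l=(t_l,h_l)=(X_l\tau_l,X_ln_l)$, and let $X_l^\perp$ be the restriction of $X_l$ to $\{\tau_l,n_l\}^\perp$. For fixed $w$, the matrices $X_l^\perp$ are independent of the σ-field $\mathcal F$ generated by $(y,\xi)$. The next lemma is a $K$-block version of the Wasserstein bound of [12].

**Lemma 6.** *Fix $K$. With probability tending to one, the following holds uniformly over all choices of $n_1,\dots,n_K$. A uniformly random sample index can be coupled to independent standard Gaussian pairs $\xi_l^0=(T_l,Z_l)$ so that*

$$\|y-Y\|_2+\|t_l-T_l\|_2=o_N(1),\qquad\|\eta_l\|_2\le(\alpha K)^{-1/2}+o_N(1)\qquad\text{for all }l,$$

*where $Y=f_\star(K^{-1/2}\sum_l\varphi(T_l))$ and $\eta_l=\xi_l-\xi_l^0$.*

*Proof.* We use Gordon's inequality [13] in the following form. Suppose two centered Gaussian processes indexed by $(i,v)$ have equal covariances when $i=i'$, and the first has the larger covariance otherwise. Then, after any common deterministic shift, $\min_i\max_v$ of the first stochastically dominates that of the second.

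Condition on $(y,t)$. Let $\mathcal B$ be the closure of the set of $h$ with $|h_l|\le C\sqrt P$ for which no coupling with tolerance $\varepsilon$ exists. With independent standard Gaussians $s_l\in\mathbb R$, $x_l\in\mathbb R^{d-1}$ and $z_l\in\mathbb R^P$, compare

$$\sum_l\big(v_l\cdot X_ln_l+s_l|v_l|\big)\qquad\text{and}\qquad\sum_l\big(|v_l|\,x_l\cdot n_l+v_l\cdot z_l\big).$$

The covariance difference is $\sum_l(1-n_l\cdot n_l')(|v_l||v_l'|-v_l\cdot v_l')\ge0$, and it vanishes when $n=n'$.

Subtract $\sum_l v_l\cdot h_l$, maximize over $|v_l|\le1$, and minimize over $n$ and $h\in\mathcal B$. The second process gives $\min_{\mathcal B}\sum_l(|z_l-h_l|-|x_l|)_+$. Now $|x_l|/\sqrt P\to(\alpha K)^{-1/2}$, and the empirical law of $(y,t,z)$ converges in $W_2$ to that of $(Y,T,Z)$. By the definition of $\mathcal B$, this minimum exceeds $\varepsilon\sqrt P/2$ with high probability. The $s_l$ are negligible, so $(X_ln_l)_l\notin\mathcal B$ for every $n$. ∎

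Call $w$ *regular* if $|w|^2\le C_0N$ and such a coupling exists. For fixed $w$, this is an $\mathcal F$-measurable event. Norms $\|\cdot\|_k$ refer to the coupling.

Put $U_l=r_lT_l+p_lZ_l$ and $\zeta=K^{-1/2}\sum_l\varphi(U_l)-Y$. For regular $w$,

$$\sum_l\|u_l-U_l\|_2^2\le C,\qquad\|\zeta\|_4\le C,\qquad\mathbb E\zeta^2=g(\nu_w)+o(1). \tag{A1}$$

If the functions $\psi_l=\psi_l(\xi_l^0)$ are bounded in $L^2$, Bessel's inequality gives, for every $f$,

$$\operatorname{Av}_l\big|\mathbb Ef\psi_l-\mathbb Ef\,\mathbb E\psi_l\big|^2\le C\|f\|_2^2/K. \tag{A2}$$

Let $\psi$ be bounded and Lipschitz, and let $|c_l|\le1$. Replacing $u_l$ by $U_l$ with (A1) gives

$$\operatorname{Av}_l\big|\langle f\psi(u_l)\rangle-\langle f\rangle\mathbb E\psi(U_l)\big|^2\le\frac{C\|f\|_2^2}K,\qquad\big\|\operatorname{Av}_lc_l\big(\psi(u_l)-\mathbb E\psi(U_l)\big)\big\|_2\le\frac C{\sqrt K}. \tag{A3}$$

Finally, if the $\psi_l$ are centered and bounded in $L^3$, then

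$$\operatorname{Av}_l\big|\sqrt K\,\mathbb E\zeta\psi_l-\mathbb E(\varphi(U_l)-a\varphi(T_l))\psi_l\big|=o(1). \tag{A4}$$

In regression each term vanishes. In classification, let $c_l$ be the sign of the $l$-th term, and apply the central limit theorem to $K^{-1/2}\sum_l(\varphi(T_l),c_l\psi_l)$.

## B. Proof of Theorem 2

### B.1 The self-consistent equation

Consider the map sending $m$ to the reciprocal of the right side of (8). It preserves Stieltjes transforms of probability measures, because that right side has imaginary part at most $-\operatorname{Im}z$ and equals $-z+O(1)$ at $i\infty$.

Choose $C_1\ge16/\alpha$ large and let $\operatorname{Im}z\ge C_1$. On $\{|m|\le1/\operatorname{Im}z\}$, the map is a contraction both in sup norm and in $L^1(\nu)$. Iteration and Vitali's theorem give existence, uniqueness and continuity in $(\nu,\sigma)$. The equation also gives $|1+zm|\le C(1+Q)/\operatorname{Im}z$. Hence the measures have mass one, and they form a tight family when $\sigma$ and $\nu[Q]$ are bounded. It therefore suffices to compare Stieltjes transforms at finitely many such $z$.

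### B.2 A fixed point $w$

On each sample, let

$$\varphi'=(\varphi'(u_l))_l,\qquad\Lambda=\operatorname{diag}\big(\sqrt K\,e\,\varphi''(u_l)\big),\qquad M=\varphi'\varphi'^{\mathsf T}+\Lambda.$$

Then $H=P^{-1}\sum_\mu x^\mu M^\mu x^{\mu\mathsf T}$, where column $l$ of the $N\times K$ matrix $x^\mu$ carries input block $l$. Since $|e|\le2\sqrt K$, we have $\|M\|\le4K$. Differentiating (2) and using $\varphi''=-2u\varphi'$ gives

$$\frac{(\tau_l\cdot\nabla_l\mathcal L,\;n_l\cdot\nabla_l\mathcal L)}{\sqrt d}=\sqrt K\langle e\varphi'(u_l)\xi_l\rangle+\lambda(r_l,p_l),\qquad\langle\Lambda_l\rangle=2\lambda Q_l-\frac2d\,w_l\cdot\nabla_l\mathcal L. \tag{B1}$$

The squared row norms of the $X_l$ are $d(1+o_N(1))$, uniformly. So the trace formula follows from (B1) and (A3).

Fix $w$, condition on $\mathcal F$, and suppose that $w$ is regular and satisfies (9). Replace $X_l$ by $X_l^\perp$. This changes $H$ by rank $O(K)$ and makes the $x^\mu$ independent of the $M^\mu$. Let $G=(H-z)^{-1}$, write $\operatorname{Tr}_l$ for the trace over block $l$, and put $m_l=\mathbb E[d^{-1}\operatorname{Tr}_lG\mid\mathcal F]$.

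The function $d^{-1}\operatorname{Tr}_lG$ is $C_K/N$-Lipschitz in $X^\perp$ on the ball $\|X^\perp\|_F^2\le2PN$. The complement of this ball has probability at most $e^{-cN^2}$. Gaussian concentration therefore gives, for fixed $\varepsilon<1$ and large $N$,

$$\mathbb P\big(|d^{-1}\operatorname{Tr}_lG-m_l|>\varepsilon\mid\mathcal F\big)\le Ce^{-c_K\varepsilon^2N^2}. \tag{B2}$$

Let $G^{(\mu)}$ be the resolvent without sample $\mu$, and put $D^\mu=x^{\mu\mathsf T}G^{(\mu)}x^\mu/P$. The resolvent identity gives

$$\operatorname{Tr}_l(I+zG)=\sum_\mu\big[M^\mu D^\mu(I+M^\mu D^\mu)^{-1}\big]_{ll}.$$

By (B2) and concentration of quadratic forms, $D^\mu-D\to0$ in probability, where $D=\operatorname{diag}(m_l)/(\alpha K)$. Each summand is bounded by $C_K\|x^\mu\|^2/P$, and $\|D\|\|M\|\le1/4$. Thus

$$1+zm_l=m_l\langle W_{ll}\rangle+o_N(1),\qquad W=M(I+DM)^{-1}=\Lambda R+\frac{R\varphi'\varphi'^{\mathsf T}R}{1+\beta}, \tag{B3}$$

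where $R=(I+D\Lambda)^{-1}$ and $\beta=\varphi'^{\mathsf T}DR\varphi'$. This is the block analogue of the leave-one-out computation in [4].

We now take $K$ large. We have $|R_l-1|\le C|e|/\sqrt K$ and $|\beta|\le1/3$. With $b=\operatorname{Av}_l\Delta_lm_l/\alpha$, (A3) gives $\|\beta-b\|_2\le C/\sqrt K$. Moreover,

$$W_{ll}=\Lambda_l-\frac{m_l}\alpha e^2\varphi''(u_l)^2+\frac{\varphi'(u_l)^2}{1+b}+O\Big(\frac{1+|e|^3}{\sqrt K}+|\beta-b|\Big).$$

Average over the samples, using (B1) and then (A3) with $f=1$ and $f=e^2$. It follows that $(m_l)$ satisfies (8), multiplied by $m_l$, with mean absolute error at most $C(\delta+K^{-1/2})+o_N(1)$. The contraction property gives

$$\operatorname{Av}_l|m_l-m(Q_l,z)|\le C(\delta+K^{-1/2})+o_N(1). \tag{B4}$$

### B.3 Uniformity and global minimizers

A $1/N$-net of the ball $|w|^2\le C_0N$ has $e^{O(N\log N)}$ points, so (B2) holds simultaneously on the net. Lemma 6 and the Lipschitz bounds then extend the estimate to all points satisfying (9). This proves (10).

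Let $w$ be any global minimizer, and let $w^{-\mu}$ minimize the loss without sample $\mu$. Adding the two optimality inequalities gives $|e_\mu(w)|\le|e_\mu(w^{-\mu})|$. The right side is a test residual, so its fourth moment is at most $C$. Also $\lambda|w|^2/N\le\langle y^2\rangle$. Markov's inequality finishes the proof. ∎

## C. Bounds on the minimum

### C.1 Lower bound

For regular $w$, Taylor's formula gives

$$e=\zeta+K^{-1/2}\sum_l\varphi'(U_l)(u_l-U_l)+\mathcal R+(Y-y),\qquad|\mathcal R|\le\frac C{\sqrt K}\sum_l\min\big(|u_l-U_l|^2,|u_l-U_l|\big).$$

By (A1), $\|\mathcal R\|_1\le CK^{-1/2}$ and $\|\mathcal R\|_2\le C$. Interpolation gives $\|\mathcal R\|_{4/3}\le CK^{-1/4}$, so $\mathbb E\zeta\mathcal R=o(1)$. By (A2), $\|\zeta\varphi'(U_l)\|_2^2=g\Delta_l+o(1)$ in mean square over $l$. Hence, up to $o(1)$ at each step,

$$\sigma_w\sqrt g\;\ge\;\mathbb E\zeta e\;=\;g+\frac1{\sqrt K}\sum_lp_l\,\mathbb E\big[\zeta\varphi'(U_l)(h_l-Z_l)\big]\;\ge\;g-\frac{\kappa\sqrt g}{\sqrt\alpha}. \tag{C1}$$

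Thus $\sigma_w\ge\sigma(\nu_w)-o(1)$ and $\mathcal L(w)/N\ge F(\nu_w)-o(1)$.

### C.2 Minimizers of $F$

When $\nu[Q]$ is bounded, $g$ and $\kappa$ are weakly continuous, and $\nu[Q]$ is lower semicontinuous. So every minimizing sequence has a subsequence converging in $W_2$ to a minimizer. In particular, the set of minimizers is compact.

A minimizer has $\sigma(\nu)>0$. Otherwise $\nu\neq\delta_0$, and dilating it by $1-x$ would lower the penalty linearly in $x$ at a cost $O(x^2)$.

Mixing a minimizer with point masses shows that it is supported on the global minima of $V$. This function is coercive, and $\partial_pV<0$ at $p=0$. So every minimizer is *critical*, by which we mean that $\sigma(\nu)>0$, the support is compact and contained in $\{p>0\}$, and $\nabla V=0$ on the support. A minimizer among point masses is critical for the same reasons.

Let $\mathcal A=\partial_p+2p(r\partial_r+p\partial_p)$. Then $\mathcal A\varphi(U)=Z\varphi'(U)-p\varphi''(U)$. Gaussian integration by parts and (3) give

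$$\mathcal Ag_0=2p\Delta,\qquad\mathcal A(p\sqrt\Delta)=\sqrt\Delta\,(1+\gamma),\qquad\mathcal AQ=2p(1+2Q). \tag{C2}$$

For a positive function $m$, write $b_m=\nu[\Delta m]/\alpha$. By definition, $1+b_\chi=\sqrt g/\sigma$ and $\gamma=\sigma^2\Xi\chi^2/\alpha$. The equation $\mathcal AV=0$ therefore reads

$$\frac1\chi=\lambda+2\lambda Q+\frac\Delta{1+b_\chi}-\frac{\sigma^2\Xi}\alpha\chi. \tag{C3}$$

So at a critical profile, $\chi$ is a solution of (8) at $z=-\lambda$.

### C.3 Upper bound

We allow each unit an extra orthogonal component $p_0$ that is not used for fitting. It is needed only for Theorem 5(d).

**Lemma 7.** *Let $\nu$ be a law of triples $(r,p_0,p)$ with compact support in $\{p>0\}$, and put $Q=r^2+p_0^2+p^2$. Compute $g,\Delta,\Xi$ from $(r,Q)$, and $\kappa,\gamma$ from (5) and (6). If (7) holds, then typically there is a $w$ such that the law of $(r_l,Q_l)$ is within $\varepsilon$ of the prescribed one in $W_2$, $\langle e^4\rangle\le C$, and $\sigma_w$ is within $\varepsilon$ of $|\sqrt g-\kappa/\sqrt\alpha|$.*

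*Proof.* Choose $K$ triples in the support, with empirical law tending to $\nu$, and unit vectors $\tau_l'\perp\tau_l$. Let $A_l$ be $X_l$ restricted to $\{\tau_l,\tau_l'\}^\perp$. Condition on $y$ and on $o_l=X_l(r_l\tau_l+p_{0,l}\tau_l')$. For $h\in\mathbb R^K$, put

$$\zeta(h)=K^{-1/2}\sum_k\varphi(o_k+p_kh_k)-y,\qquad f_l(h)=-c_l\,\zeta(h)\,\varphi'(o_l+p_lh_l).$$

Choose $c_l>0$ so that $\alpha K\,\mathbb Ef_l(Z)^2=1$. Removing one unit changes $\zeta$ by $o(1)$ in $L^4$, so $c_l=(1+o(1))(\alpha Kg\Delta_l)^{-1/2}$.

Starting from fixed unit vectors $n_l^0$, and with $f_l(h^{-1})=0$, run the following iteration of Bolthausen type [15]:

$$h_l^j=A_ln_l^j-f_l(h^{j-1}),\qquad n_l^{j+1}=d^{-1}A_l^{\mathsf T}f_l(h^j)-\alpha K\langle\partial_lf_l(h^j)\rangle\,n_l^j.$$

The $A_l$ are independent Gaussian matrices and the $f_l$ are Lipschitz. We can therefore apply state evolution [14, Theorem 1] on a star graph. For fixed $K$ and $j$, it states that $|n_l^j|\to1$, and that the empirical law of $(y,o,h^0,\dots,h^j)$ converges in $W_2$, in probability. In the limit, the $h_l^i$ become jointly Gaussian variables $Z_l^i$ of unit variance, independent across $l$ and independent of $(y,o)$, with

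$$\mathbb EZ_l^1Z_l^0=0,\qquad\mathbb EZ_l^{j+1}Z_l^j=\alpha K\,\mathbb Ef_l(Z^j)f_l(Z^{j-1}).$$

Let $U,U'$ be two preactivations that share $o$ and whose $Z$-variables have correlation $c$. Put $\Phi_c=\mathbb E\varphi(U)\varphi(U')$ and $\Delta_c=\mathbb E\varphi'(U)\varphi'(U')$. As $K\to\infty$, the consecutive correlations obey $c_1=0$ and

$$c_{j+1}=\big(1-A(c_j)\big)\big(1-B(c_j)\big),\qquad A(c)=\frac{\nu[\Phi_1-\Phi_c]}g,\qquad B(c)=1-\frac{\Delta_c}\Delta.$$

By Hermite expansion, both factors are nonnegative and increasing in $c\in[0,1]$. So $c_j$ increases to a fixed point $1-x$. The same expansion shows that $\Phi_c$ and $\Delta_c$ are convex in $c$. Hence $A\le\nu[p^2\Delta x]/g$ and $B\le\gamma x$ at the fixed point, and

$$x\le\gamma x+\nu[p^2\Delta x]/g-AB.$$

Multiply by $p^2\Delta/(1-\gamma)$ and average. Condition (7) forces $AB=0$ almost surely, and hence $x=0$.

Take $w_l=\sqrt d\,(r_l\tau_l+p_{0,l}\tau_l'+p_ln_l^j)$, so that $u_l=o_l+p_lh_l^j+p_lf_l(h^{j-1})$. In the state-evolution limit, Taylor's formula and the law of large numbers over $l$ give, in $L^4$,

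$$e=\zeta(Z^j)-\zeta(Z^{j-1})\,\frac{\nu[p\Delta_{c_j}/\sqrt\Delta]}{\sqrt{\alpha g}}+o(1).$$

The lemma follows by taking $j$ large. ∎

With $p_0=0$, this lemma and (C1) show that a stable minimizer of $F$ puts $(\alpha,\lambda)$ in the RS phase.

## D. Counting local minimizers

We use a smoothed form of the Kac–Rice count of [4, 5]. Fix a critical profile $\nu$ and put $\sigma=\sigma(\nu)$. Let $\mathcal G$ be the set of regular $w$ with

$$\langle e^4\rangle\le C_0,\qquad W_2(\nu_w,\nu)\le\delta,\qquad|\sigma_w-\sigma|\le\delta,\qquad|O^{\mathsf T}\nabla\mathcal L|\le1.$$

By (B1), the event $\{w\in\mathcal G\}$ is $\mathcal F$-measurable. Let $q$ be the density of $\mathcal N(0,N^{-6}I_N)$. For positive functions $m$, define

$$\Psi(m)=\nu\Big[\lambda(1+2Q)m-1-\log m-\frac{\sigma^2\Xi m^2}{2\alpha}\Big]+\alpha\log(1+b_m).$$

The stationary points of $\Psi$ are the solutions of (8) at $z=-\lambda$.

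**Lemma 8.** $\ \mathbb E\int_{\mathcal G}q(\nabla\mathcal L(w))\,dw\le e^{-N(\Psi(\chi)-o(1))}$.

*Proof.* Put $\omega_l^2=\langle e^2\varphi'(u_l)^2\rangle$. Given $\mathcal F$, the $d-2$ transverse coordinates of $\nabla_l\mathcal L$ are independent $\mathcal N(0,\omega_l^2/\alpha)$ variables. Therefore

$$\mathbb E[q(\nabla\mathcal L)\mid\mathcal F]\le N^{C_K}\prod_l(2\pi\omega_l^2/\alpha)^{-(d-2)/2}.$$

In polar coordinates, the directions $n_l$ contribute a volume of at most $N^{C_K}\prod_l(2\pi\mathrm e\,p_l^2)^{(d-2)/2}$. The pairs $(r_l,p_l)$ range over a bounded set.

For most $l$, the pair $(r_l,p_l)$ is close to $\operatorname{supp}\nu$, and $\omega_l^2=\sigma^2\Delta_l+o(1)$ by (A3). For the other units we need a crude bound. Since $\langle u_l^2\rangle\le CQ_l$ and $\langle e^4\rangle\le C_0$, at least half of $\langle e^2\rangle$ comes from samples with $|u_l|\le C\sqrt{Q_l}$. Hence $\omega_l\ge ce^{-CQ_l}$ for every $l$. By $W_2$ convergence, the sum of $1+Q_l$ over any $o(K)$ units is $o(K)$. So on $\mathcal G$, the product of density and volume is at most

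$$\exp N\big(\tfrac12+\nu[\log\chi]+o(1)\big). \tag{D1}$$

It remains to bound $\mathbb P(w\in\mathcal G)$. Summing over the units with $Q_l\le1+\max_{\operatorname{supp}\nu}Q$, define on each sample

$$\vartheta=\frac1{\sqrt K}\sum_l\frac{h_l\varphi'(u_l)-p_l\varphi''(u_l)}{\sqrt{\Delta_l}},\qquad f=\log(1+b_\chi)-s\,e\vartheta-\frac{vs^2e^2}2,$$

where $s=1/(\sigma\sqrt\alpha)$ and $v=1+\nu[\gamma]$.

Consider first a fixed $w$ and one random sample. Integration by parts shows that $\vartheta$ is centered, has limiting variance $v$, has limiting covariance $\kappa$ with $\hat y(w)$, and is uncorrelated with $\hat y(w^\star)$. In the central limit, $\vartheta\sim\mathcal N(0,v)$ and $e=\kappa\vartheta/v+e_0$, with $e_0$ independent of $\vartheta$. Given $e_0$, the substitution $\vartheta\mapsto\vartheta+vse$ has Jacobian $1+s\kappa=1+b_\chi$. This gives $\mathbb E\exp f=1$ in the limit. So for each fixed $A$,

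$$\mathbb E\exp\min(f,A)\le1+o(1).$$

Consider next the sample average of $f$ when $w\in\mathcal G$. By (B1), $s\langle e\vartheta\rangle=-\nu[\lambda(1+2Q)\chi]/\alpha+o(1)$. Hence

$$\alpha\langle f\rangle=\Psi(\chi)+\nu[\log\chi]+\tfrac12+o(1).$$

Replacing $\xi_l$ by $\xi_l^0$ changes the $l$-th summand of $\vartheta$ by at most $C(1+|Z_l|)|\eta_l|$, so $\|\vartheta\|_{3/2}\le C$. Thus $\|f\|_{12/11}\le C$, and truncation at a large $A$ changes $\langle f\rangle$ by an arbitrarily small amount. Chernoff's bound gives

$$\mathbb P(w\in\mathcal G)\le\exp\big[-N\big(\Psi(\chi)+\nu[\log\chi]+\tfrac12-o(1)\big)\big].$$

Multiplying by (D1) proves the lemma. ∎

The next lemma compares $\chi$ with the branch of (8) that is a Stieltjes transform. A similar choice of branch underlies Plefka's condition [19] and the variational formula for the log-determinant in [5].

**Lemma 9.** *Suppose $\rho=\rho_{\nu,\sigma}$ is supported in $[-\lambda,\infty)$, and put $m_s=m(Q,-\lambda-s)$. As $s\downarrow0$, $m_s$ increases to a limit $m_0\le\chi$, and $\int\log(x+\lambda+s)\,d\rho\to\Psi(m_0)$. If $m_0\ne\chi$, then $\Psi(m_0)<\Psi(\chi)$. If $m_0=\chi$, then $\nu$ is stable and (13) holds.*

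*Proof.* All statements are meant $\nu$-almost surely. We have $0<m_s\le1/s$ and $0<-\partial_sm_s\le1/s^2$. If $m_s\le\chi$, then (8) and (C3) give the strict improvement $1/m_s\ge s+1/\chi$. By continuity from large $s$, we get $m_s\le\chi$ for all $s>0$. The limit $m_0$ solves (8) at $-\lambda$.

Next,

$$\int\log(x+\lambda+s)\,d\rho=\Psi(m_s)+s\,\nu[m_s].$$

Indeed, both sides have derivative $\nu[m_s]$. Both equal $\log s+o(1)$ as $s\to\infty$, because $sm_s=1+O(1/s)$.

*The case $m_0\ne\chi$.* Put $x=\chi/m_0\ge1$ and $y=(1+b_\chi)/(1+b_{m_0})>1$. Both $m_0$ and $\chi$ are stationary for $\Psi$. So $\Psi(\chi)-\Psi(m_0)$ equals the error of the trapezoid rule between them, which is

$$\nu[k(x)]-\alpha k(y),\qquad k(x)=\frac{x-x^{-1}}2-\log x=(x-1)\,j(1-x^{-1}),\qquad j(t)=\sum_{n\ge2}\frac{t^n}{n(n+1)}.$$

Let $A=\Delta\chi/(1+b_\chi)$. By definition, $\nu[A]<\alpha$ and $\nu[A(1-x^{-1})]=\alpha(1-y^{-1})$. Subtracting the equations for $m_0$ and $\chi$ gives $x-1\ge A(y-1)$. The function $j$ is strictly convex with $j(0)=0$, so Jensen's inequality gives

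$$\nu[k(x)]\ge(y-1)\,\nu[A\,j(1-x^{-1})]\ge(y-1)\,\nu[A]\;j\Big(\frac{\alpha(1-y^{-1})}{\nu[A]}\Big)>\alpha k(y).$$

*The case $m_0=\chi$.* Then (13) is the identity $1+b_\chi=\sqrt g/\sigma$. Put $n=-\partial_sm_s$ and $\gamma_s=\sigma^2\Xi m_s^2/\alpha$. Differentiating (8) gives

$$(1-\gamma_s)\,n=m_s^2\Big(1+\frac{\Delta\,\nu[\Delta n]}{\alpha(1+b_{m_s})^2}\Big).$$

Hence $\gamma_s<1$. Multiplying by $\Delta/(1-\gamma_s)$ and averaging gives $\nu[\Delta^2m_s^2/(1-\gamma_s)]<\alpha(1+b_{m_s})^2$. Letting $s\downarrow0$ gives (7). ∎

**Proof of Proposition 1(a) and Theorem 5(c).** Let $\hat w$ be a local minimizer satisfying the conditions of $\mathcal G$ with $C_0$ and $\delta$ halved. If $\rho_{\nu,\sigma}$ gives mass to $(-\infty,-\lambda)$, Theorem 2 excludes such a point for small $\delta$.

Otherwise, the ball of radius $N^{-2}$ around $\hat w$ lies in $\mathcal G$. Fix $s>0$. For $|v|\le2N^{-5/2}/s$, replacing $\nabla\mathcal L(\hat w+v)$ by $(H+\lambda)v$ changes the exponent in $q$ by $o_N(1)$. Also $|(H+\lambda)v|\le|(H+\lambda+s)v|$. Therefore

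$$\int_{|v|\le N^{-2}}q(\nabla\mathcal L(\hat w+v))\,dv\ge\tfrac12\det(H+\lambda+s)^{-1}.$$

Theorem 2 evaluates this determinant, since the trace bound makes the logarithm uniformly integrable. Taking $s$ small and using Lemma 9, we get

$$\int_{|v|\le N^{-2}}q(\nabla\mathcal L(\hat w+v))\,dv\ge e^{-N(\Psi(m_0)+o(1))}. \tag{D2}$$

If $m_0\neq\chi$, then Lemmas 8 and 9 and Markov's inequality show that typically no such $\hat w$ exists. In particular, every unstable critical profile is excluded.

Now assume the RS phase. With probability at least $1-C/C_0$, the global minimizers satisfy the norm and fourth-moment bounds with $C_0/2$. By (C1) and Section C.2, their profiles approach the set of minimizers of $F$, and $\sigma_w-\sigma(\nu_w)=o(1)$. Cover that compact set by finitely many sufficiently small neighborhoods of the above kind. Only those centered at a profile with $m_0=\chi$ can contain a global minimizer. Such profiles are stable and satisfy (13). Finally, let $C_0\to\infty$. ∎

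## E. Proof of Theorem 3

Fix a minimizer $\nu$ with $m_0=\chi$, and fix $z$ with $\operatorname{Im}z\ge C_1$. Put $G=(H-z)^{-1}$ and $\hat G=O^{\mathsf T}GO$. Let $S_l$ be (11) evaluated at $(r_l,p_l)$.

Given $\mathcal F$, let $\tilde{\mathbb P}$ be the law of $X^\perp$ reweighted by $q(\nabla\mathcal L)$. Under this law, the columns of $X_l^\perp$ are independent $\mathcal N(0,\Pi_l)$ vectors, where

$$\Pi_l=I-(1-o_N(1))\,v_lv_l^{\mathsf T},\qquad v_l=\frac{e\varphi'(u_l)}{\sqrt P\,\omega_l}.$$

### E.1 Reduction to the mean

Let $\mathcal K$ be the event that $\|X_l\|+\|\operatorname{diag}(e)X_l\|\le C\sqrt P$ for all $l$.

On the event of Lemma 6, $\mathcal K$ holds at every $w\in\mathcal G$. Indeed, for any unit vector $n\perp\tau_l$,

$$\|e\,X_ln\|_2\le\|e\|_4\|Z_l\|_4+2\sqrt K\,\|\eta_l\|_2\le C,$$

and the same bound holds for $n=\tau_l$.

Also $\tilde{\mathbb P}(\mathcal K)\to1$. This follows from Gaussian concentration and the bound $\tilde{\mathbb E}\|\operatorname{diag}(e)X_l^\perp\|\le|e|+2\sqrt{Kd}$.

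The set $\mathcal K$ is convex in $X^\perp$. On it, differentiating the two parts of $H$ gives $\|dH\|_F\le C\sqrt{K/P}\,\|dX^\perp\|_F$. So $\hat G/\sqrt K$ is $C/\sqrt N$-Lipschitz there. Lipschitz extension and Gaussian concentration give

$$\tilde{\mathbb P}\big(\mathcal K,\ \|\hat G-\tilde{\mathbb E}\hat G\|_F>\varepsilon\sqrt K\big)\le e^{-c\varepsilon^2N}, \tag{E1}$$

where $c$ does not depend on $K$ or $\delta$. We prove below that, for $w\in\mathcal G$,

$$\Big\|\tilde{\mathbb E}\hat G-\bigoplus_l(S_l-z)^{-1}\Big\|_F^2=o(K). \tag{E2}$$

These two estimates imply the theorem. Restrict the integral in Lemma 8 to those $w$ where $\mathcal K$ holds and $\hat G$ is more than $2\varepsilon\sqrt K$ away from $\bigoplus_l(S_l-z)^{-1}$. Its bound then gains the factor (E1). If a minimizer deviates by $3\varepsilon\sqrt K$, its $N^{-2}$-ball lies in the restricted set, because $p_l\ge c$ for most $l$. Since $\Psi(m_0)=\Psi(\chi)$, the bound (D2) and Markov's inequality exclude such a minimizer.

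The covering argument of Appendix D now proves the theorem for $f(x)=(x-z)^{-1}$. These functions and their conjugates span a dense subspace of $C_0(\mathbb R)$, and $\|O^{\mathsf T}f(H)O\|_F\le\sqrt{2K}\|f\|_\infty$. The general case follows.

### E.2 An equation for the mean

On $\mathbb R^{PK}$, let $\mathcal M$, $\mathcal W$ and $\mathcal D$ be the direct sums over samples of the matrices $M$, $W$ and $D$ in (B3). Let $\mathcal X$, $\mathcal V$ and $\Pi$ be the direct sums over units of $X_l$, $v_l$ and $\Pi_l$. Put $\mathcal Y=\mathcal XO$. Then $H=\mathcal X^{\mathsf T}\mathcal M\mathcal X/P$.

The reweighting amounts to a perturbation of rank $O(K)$, so $d^{-1}\operatorname{Tr}_lG$ still concentrates at $m_l$. Let $E_l$ be the projection on the transverse coordinates of block $l$. Gaussian integration by parts gives

$$\tilde{\mathbb E}[\mathcal XE_lGO]_l=-\frac1P\,\Pi_l\,\tilde{\mathbb E}\big[\operatorname{Tr}(E_lG)\,\mathcal M\mathcal XGO+\mathcal M\mathcal XGE_lGO\big]_l,$$

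where the subscript selects the rows of unit $l$. The second term has norm at most $C_K/\sqrt P$. Therefore

$$(I+\mathcal D\Pi\mathcal M)\,\tilde{\mathbb E}[\mathcal XGO]=\mathcal Y\,\tilde{\mathbb E}\hat G+o_N(1)\sqrt P.$$

Insert this into $O^{\mathsf T}(H-z)GO=I$. We obtain $(\hat S-z)\tilde{\mathbb E}\hat G=I+o_N(1)$, where $\hat S=\mathcal Y^{\mathsf T}\mathcal M(I+\mathcal D\Pi\mathcal M)^{-1}\mathcal Y/P$. By Woodbury's identity, up to $o_N(1)$,

$$\hat S=\frac{\mathcal Y^{\mathsf T}\mathcal W\mathcal Y}P+\frac1\alpha B^{\mathsf T}\big(I-D\mathcal V^{\mathsf T}\mathcal W\mathcal V\big)^{-1}\operatorname{diag}(m_l)\,B,\qquad B=\frac{\mathcal V^{\mathsf T}\mathcal W\mathcal Y}{\sqrt{KP}}. \tag{E3}$$

It suffices to show that, up to squared Frobenius error $o(K)$, $\hat S$ is block diagonal with most blocks equal to $S_l+o(1)$. We can then solve for the corresponding rows of $\tilde{\mathbb E}\hat G$. The other rows contribute $o(K)$ to (E2), since $\|\hat G\|\le C$.

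### E.3 Large width

For $w\in\mathcal G$, the two ends of (C1) agree up to $o(1)$. Both Cauchy–Schwarz steps in (C1) are therefore nearly equalities. So, for most $l$,

$$\Big\|e-\frac\sigma{\sqrt g}\zeta\Big\|_2=o(1),\qquad\sqrt K\,\|\eta_l-\eta_l^*\|_2=o(1),\qquad\eta_l^*=-\frac{\zeta\varphi'(U_l)}{\sqrt{\alpha Kg\Delta_l}}\,(0,1). \tag{E4}$$

Since $|e|\le2\sqrt K$, it also follows that $\|e\eta_l\|_2=o(1)$ for most $l$.

With $\xi=(T,Z)$ and derivatives of $\varphi$ evaluated at $U$, Gaussian integration gives

$$\mathbb E[\varphi'^2\xi\xi^{\mathsf T}]=\Delta J_1,\qquad\mathbb E[\varphi''^2\xi\xi^{\mathsf T}]-\Delta^{-1}\,\mathbb E[\varphi'\varphi''\xi]\,\mathbb E[\varphi'\varphi''\xi]^{\mathsf T}=\Xi J_2. \tag{E5}$$

We evaluate (E3) in three parts, using the decomposition of $W$ in (B3).

*The rank-one part of the first term.* Its blocks are $\langle f_lf_k^{\mathsf T}/(1+\beta)\rangle$, where $f_l=R_l\varphi'(u_l)\xi_l$. The vectors $f_l^0=\varphi'(U_l)\xi_l^0$ are centered and independent, so their Gram matrix is bounded. Splitting according to whether $|\xi_l^0|\le C\sqrt{\log K}$ gives

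$$\sum_l\|f_l-f_l^0\|_2^2\le C\log K.$$

Since $\beta-b$ is bounded and small in $L^2$, we also have $\sum_l\|(\beta-b)f_l^0\|_2^2=o(K)$. So this part equals $\bigoplus_l\Delta_lJ_1/(1+b)$, up to squared Frobenius error $o(K)$.

*The diagonal part of the first term.* Put $\Theta_l(\xi)=\varphi''(r_l\xi_1+p_l\xi_2)\,\xi\xi^{\mathsf T}$. The $l$-th block is

$$\sqrt K\langle e\,\Theta_l(\xi_l)\rangle-\frac{m_l}\alpha\big\langle e^2\varphi''(u_l)^2R_l\,\xi_l\xi_l^{\mathsf T}\big\rangle.$$

For most $l$, the second average is $\sigma^2\mathbb E[\varphi''^2\xi\xi^{\mathsf T}]+o(1)$, by (A2) and $\|e\eta_l\|_2=o(1)$.

In the first average, expand $\Theta_l$ to first order at $\xi_l^0$. For bounded $Q_l$, the remainder is at most

$$C|\eta_l|^2+C(1+|\xi_l^0|^2)\,|\eta_l|\min(1,|\eta_l|).$$

It contributes $o(1)$ by Hölder's inequality, since $\sqrt K\|\eta_l\|_2\le C$ and $\|e\eta_l\|_2=o(1)$. For the zeroth-order term, $\Theta_l$ is odd and hence centered, so we can use (E4), (A2) and (A4). For the linear term, use (E4) and then (A2) with $f=e\zeta$. For most $l$, the result is $\Sigma_l+o(1)$, where

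$$\Sigma=\frac\sigma{\sqrt g}\,\mathbb E\big[(\varphi(U)-a\varphi(T))\,\Theta\big]-\frac\sigma{\sqrt{\alpha\Delta}}\,\mathbb E[\varphi'\,\partial_Z\Theta].$$

*The second term.* The diagonal part of $W$ contributes to $B$ the blocks

$$\big\langle e^2\varphi'(u_l)\varphi''(u_l)R_l\,\xi_l^{\mathsf T}\big\rangle/\omega_l.$$

These are bounded by $C\|e\xi_l\|_2\le C$. For most $l$ they equal $\sigma\Delta^{-1/2}\mathbb E[\varphi'\varphi''\xi^{\mathsf T}]+o(1)$. By the estimates on the $f_l$, the rank-one part of $W$ contributes to $B$ a matrix of squared Frobenius norm $O(\log K)$.

The matrix $D\mathcal V^{\mathsf T}\mathcal W\mathcal V$ has norm at most $1/3$. Its off-diagonal entries are $O(1/K)$, and most of its diagonal entries are $O(K^{-1/2})$. Its squared Frobenius norm is thus $o(K)$, and it can be dropped from (E3).

Adding the three parts and using (B4) and (E5), most blocks of $\hat S$ equal

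$$\Sigma+\frac{\Delta J_1}{1+b}-\frac{\sigma^2\Xi\,m}\alpha J_2+o(1).$$

On the other hand, differentiating (6) under the expectations gives

$$\nabla^2V-\lambda I=\Sigma+\frac{\sigma\Delta}{\sqrt g}J_1-\frac{\sigma^2\Xi\chi}\alpha J_2.$$

These blocks are therefore $S_l+o(1)$, which proves (E2). ∎

## F. Explicit regimes

### F.1 Proof of Proposition 1(b)

At a minimizer, $\sigma\le1$, because $F_*\le F(\delta_0)\le1/2$. Since $\gamma\le Q$, (C3) gives $\chi\le1/\lambda$. Hence, on the support,

$$\gamma+\frac{p^2\Delta}g=\frac{\chi^2}\alpha\Big(\sigma^2\Xi+\frac{\Delta^2}{(1+b_\chi)^2}\Big)\le\frac{\Xi+\Delta^2}{\alpha\lambda^2}\le\frac{16}{\pi^2\alpha\lambda^2}\le1.$$

This implies (7). ∎

### F.2 Proof of Proposition 1(c)

Put $x=1-\sigma/\sqrt g=\kappa/\sqrt{\alpha g}$. For a stable minimizer, Cauchy–Schwarz and (7) give

$$\alpha x^2\le1-\nu[\gamma]. \tag{F1}$$

*Classification.* A point mass with large $p$ has $\sigma(\nu)\le0$, so $F_*\to0$ as $\lambda\to0$. Since $g\ge1-2/\pi$, we get $x\to1$. This contradicts (F1) when $\alpha>1$.

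*Regression.* Put $\delta=1-\alpha$, $s=1-r$, $\Delta_\star=\Delta|_{Q=1}$ and $\Gamma=g_0-p^2\Delta$. Near the teacher, $\Gamma$ is a smooth function of $(s,p^2)$. At $p=0$ it equals $\Delta_\star s^2/5+O(s^3)$, and (C2) gives

$$\big[(1+2p^2)\partial_{p^2}-(1-s)\partial_s\big]\Gamma=-\Delta\gamma.$$

These two facts determine the expansion

$$\Gamma=\frac{\Delta_\star}5\big((s+p^2)^2-2p^4\big)+O(|s|^3+p^6). \tag{F2}$$

Fix $\delta>0$. A point mass with $s=p^2$ small has $Q=Q_0<1$ and $\sigma(\nu)\le0$. So every minimizer satisfies $\sigma^2\le\lambda$ and $\nu[Q]\le Q_0$. The second bound keeps $g$ away from zero, and hence $x\to1$ as $\lambda\to0$.

If the claim were false, there would thus be stable minimizers along a sequence with $\delta\to0$ and $1-x\le\delta^2$. All limits below are along this sequence. By (F1), $\nu[\gamma]\le\delta+2\delta^2$. Since $\gamma<1$, $p$ is bounded on the support. It follows that $\kappa\to0$ and $g\to0$.

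Put $A=p\sqrt{\alpha\Delta/g}$ and $B=\lambda\sqrt g/\sigma$. Then $\nu[A]=\alpha x$, and (C3) becomes

$$B(1+2Q)A/\Delta=1+\gamma-A. \tag{F3}$$

Averaging gives $B=O(\delta)$. The points of the support minimize

$$\frac{2\sqrt g}\sigma V=g_0-2\sqrt{g/\alpha}\;p\sqrt\Delta+BQ.$$

Comparison with $(1,0)$ shows that the support shrinks to that point. Near it this function is strictly convex, so $\nu$ is a point mass. Therefore $A=\alpha x$, and (F1) gives

$$p^2\le\big(\tfrac54+o(1)\big)\delta. \tag{F4}$$

Equation (F3) now gives $B=\frac{\Delta_\star}3(\delta+\frac45p^2)+o(\delta)$. The condition $\partial_rV=0$ reads

$$\partial_s\Gamma=2Br+p^2(1-1/A)\,\partial_r\Delta=2B+o(\delta).$$

By (F2), this means $s+p^2=(5\delta+4p^2)/3+o(\delta)$. Finally, $A=\alpha x$ means $\Gamma=\Delta_\star\delta p^2+o(\delta^2)$. Substituting both relations into (F2), with $t=p^2/\delta$, gives

$$25-5t-2t^2=o(1).$$

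So $t\to5/2$, contradicting (F4).

The same proof applies to a minimizer among point masses, for which $g\to0$ directly forces $(r,p)\to(1,0)$. That profile is thus critical and unstable, and Appendix D excludes it. ∎

### F.3 Proof of Corollary 4

(a) The root $z_0$ is an isolated pole of $(S-z)^{-1}$, and hence an isolated atom of $\Omega_{r,p}$. Apply Theorem 3 to a narrow bump $f$ with $f(z_0)=1$. Then $O^{\mathsf T}f(H)O$ is within $o(\sqrt K)$, in Frobenius norm, of a direct sum of $K$ copies of $\Omega_{r,p}(\{z_0\})\neq0$. So $f(H)$ has rank at least $K-o(K)$. Summing the diagonal entries that belong to the $\tau_l$ gives the overlap.

(b) At fixed $Q$, the function $g_0$ decreases in $r$. So $g_0+\lambda Q$ is minimized at $p=0$, at the unique $r>0$ with

$$r\big(\Delta+\lambda(1+2Q)\big)\sqrt{3+2Q}=4a/\pi.$$

At this point, differentiating the closed forms of Section 2 gives $\nabla^2g_0/2=\operatorname{diag}(z_1,z_2)$, with

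$$z_1=\frac\Delta{1+2Q}\Big(\theta+\frac{2Q}{3+2Q}\Big)+2\lambda Q\Big(\frac1{3+2Q}+\frac2{1+2Q}\Big),\qquad z_2=\Delta+2\lambda Q.$$

The minimum is nondegenerate, and $g_0>0$ there.

As $\alpha\to\infty$, the minimizers of $F$ converge to this point, and the potentials $V$ converge to $(g_0+\lambda Q)/2$ locally in $C^2$. The $V$ are uniformly coercive, so every minimizer is eventually a point mass. The restriction of $F$ to point masses is strictly convex nearby, so the minimizer is unique. It is stable by Section F.1.

The bulk shrinks to $z_2$, and $S(z)\to\operatorname{diag}(z_1,z_2)$ away from $z_2$. If $z_1\ne z_2$, Hurwitz's theorem gives a root tending to $z_1$, whose weight tends to one. For small $\lambda$ we have $Q>4/5$, because $a\ge1$. Each term of $z_1$ is then smaller than the matching term of $z_2$. For large $\lambda$, we have $Q\to0$ and $z_1-z_2=(\frac83+o(1))\lambda Q>0$. ∎

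### F.4 Proof of Theorem 5(a), (b) and (d)

(a) Combine (C1) with $\kappa^2\le\nu[p^2]\,\nu[\Delta]$ and $\nu[\Delta]\le\bar z+o(1)$.

(b) By (3), $\Delta=\frac4\pi\tan\frac{\pi(1-\Phi)}4$, which is convex in $\Phi$. Jensen's inequality and (10) give

$$\nu[\Phi]\ge1-\frac4\pi\arctan\frac{\pi\bar z}4-o(1).$$

The triangle inequality gives $\sqrt g\ge\sqrt{\nu[\Phi]}-\sqrt{\Phi_\star}$.

(d) At $Q=1$ we have $g=\frac4\pi\big(\arcsin\frac23-\arcsin\frac{2r}3\big)\le2\Delta(1-r)$. Choose $r\in[0,1)$ with $g=g^\circ$, and set $p^2=\alpha g/\Delta$. Then $p^2\le1-r^2$, so $p_0$ can be chosen to make $Q=1$. Condition (7) reads $\alpha+\gamma\le1$, and it holds because $\gamma\le8\alpha/5$.

Lemma 7 now gives points with arbitrarily small $\sigma_w$. By (B1) and (A3) with $\psi(u)=u\varphi'(u)$, they satisfy (9). So does the teacher. By Theorem 2, both spectra are close to the solution of (8) with $Q=1$ and $\sigma=\lambda=0$. ∎
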